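\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Beyond Majority Vote: The Noise Threshold of\\ Stochastic Quasi-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary search is the simplest form of quasi-convex optimization. It keeps its logarithmic query complexity when each answer is wrong with any fixed probability below $1/2$. In higher dimensions, an answer is a direction that separates the query from a small ball around the minimizer. This is the information used by Normalized Gradient Descent and by cutting-plane methods.

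We determine exactly how often such a direction may be wrong. In dimension $d$, the threshold for the error probability $\eta$ is $1/(\lceil d/2\rceil+1)$. Below it, a simple randomized algorithm finds an $\eps$-optimal point with $(1/\eps)^{o(1)}$ queries. At or above it, every algorithm needs $(1/\eps)^{\Omega(\eta^2d)}$ queries.

For large $d$ the threshold is nearly twice the value $1/(d+1)$ suggested by the centerpoint theorem. The algorithm rests on a new centerpoint theorem, which gains this factor by passing to a subpolynomial fraction of the mass.
\end{abstract}

\section{Introduction}
Many optimization methods ask only one thing of a gradient: that it point away from the optimum. \citet{HLS} isolated this property under the name \emph{strict local quasi-convexity} (SLQC). They showed that it lets Normalized Gradient Descent (NGD) reach an $\eps$-optimal point in $O(1/\eps^2)$ steps, regardless of plateaus and cliffs. Their stochastic theorem assumes that, with high probability, \emph{all} minibatches in the run are SLQC at the current iterate. In effect, the error probability of a single step must vanish with $\eps$.

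This looks like a technicality, since a subroutine that is right $99\%$ of the time can usually be repeated and its answers put to a vote. On the line this works, and the result is noisy binary search. In higher dimensions a query has many correct answers, which need not agree, so there may be no majority to take.

In this paper we find the error probability that direction-based optimization can tolerate. In $\R^d$ it is
\[
\eta_d=\frac{1}{\lceil d/2\rceil+1}~.
\]
The plane thus has the same threshold as the line, $1/2$. In dimensions three and four the threshold is $1/3$, in dimensions five and six it is $1/4$, and so on. The same thresholds hold for convex feasibility with a faulty separation oracle.

Our contributions:
\begin{itemize}
\item For every $\eta<\eta_d$ we give an algorithm that uses $\exp(O(\log^{1-c}(1/\eps)))$ queries, for some $c>0$. It queries the average of $\lceil d/2\rceil+1$ random surviving candidates.

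\item We prove a centerpoint theorem with depth arbitrarily close to $\eta_d$, in place of the classical $1/(d+1)$. For a set of relative volume $e^{-L}$, the depth is attained on subsets that each hold an $e^{-o(L)}$ fraction of it.

\item For every $\eta\ge\eta_d$ we prove a lower bound of order $(1/\eps)^{\eta^2d/8}$. Hence, for any constant $\eta\in(0,1/2]$ and all large $d$, the complexity is $(1/\eps)^{\Theta(d)}$, as it is for exhaustive search.

\item We realize the lower bound with gradients of smooth random functions. So the high-probability assumption of \citet{HLS} cannot be relaxed to any constant confidence while keeping a dimension-free polynomial rate, whatever the algorithm.
\end{itemize}

\subsection{Related Work}
NGD for quasi-convex objectives goes back to \citet{Nesterov}. SLQC, its stochastic version, and its formulation through direction oracles are due to \citet{HLS}.

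Noisy binary search on the line is classical \citep{BZ,FRPU}. \citet{Nowak} treats general hypothesis classes with binary answers, where a query can be repeated to remove the noise. \citet{EKS} allow several correct answers, and show that search in undirected graphs tolerates every error probability below $1/2$. Their argument uses a median vertex, at which every answer contradicts half of the weight.

The closest work is that of \citet{EK}, who use our noise model for interactive learning. When they learn hyperplanes, the median is replaced by a query that is only guaranteed to contradict a $1/(d+2)$ fraction of the weight. In our setting the corresponding tool is the centerpoint theorem \citep{Rado}, which handles $\eta<1/(d+1)$ (Appendix~\ref{app:easy}). The same constant governs supermajority voting \citep{Greenberg}. \citet{KLPS} study multidimensional search with a bounded number of corrupted answers. We are not aware of an earlier subpolynomial algorithm, or of an earlier polynomial lower bound, for any fixed $d$ and $1/(d+1)<\eta<1/2$.

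Our proofs borrow several tools. \citet{BV} use the average of random points as a cutting-plane query. Selecting a set that maximizes mass divided by a small power of its size is the device behind the two-ends reduction in Kakeya problems, which goes back to \citet{Wolff}. The topological step is the van Kampen--Flores theorem for joins of three-point sets, with its standard Borsuk--Ulam proof \citep{Matousek}. The lower bound uses the moment curve \citep{Gale} and the polynomials from the classical separation theorems for zeros of orthogonal polynomials \citep{Szego}.

\section{Definitions and Notations}
Norms are Euclidean. We write $\B(x,r)$ for the closed ball of radius $r$ around $x$, $\B_d$ for the unit ball of $\R^d$, and $[N]=\{1,\dots,N\}$. Logarithms are natural. A \emph{convex body} is a compact convex set with nonempty interior. An \emph{$s$-slab} is the set of points within distance $s$ of a hyperplane.

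The objective $f:\R^d\to\R$ has a minimizer $x^*$, and we scale so that $x^*\in\B_d$. A point $x$ is \emph{$\eps$-optimal} if $f(x)-f(x^*)\le\eps$. Given $\eps,\kappa>0$ we put $\gamma=\eps/\kappa$, and we assume $\gamma\le1/2$.

\begin{definition}\textbf{(Valid direction)}
A vector $g$ is \emph{valid} at $x$ if $\inner{g,x-x^*}\ge\gamma\|g\|>0$. Equivalently, $g\ne0$ and $\inner{g,y-x}\le0$ for all $y\in\B(x^*,\gamma)$.
\end{definition}

In these terms, a differentiable function $\psi$ is $(\eps,\kappa,x^*)$-SLQC at $x$ if $\psi(x)-\psi(x^*)\le\eps$ or $\nabla\psi(x)$ is valid at $x$. A strictly quasi-convex $\kappa$-Lipschitz function has this property everywhere.

\section{Noisy Direction Oracles}\label{sec:model}
\citet[Appendix H]{HLS} allow any oracle that returns valid directions to take the place of the gradient. We let this oracle err.

\begin{definition}\textbf{(Noisy direction oracle)}
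An \emph{$\eta$-noisy direction oracle} answers each query $x$ with a random vector. If $x$ is not $\eps$-optimal, this vector is valid at $x$ with probability at least $1-\eta$, conditionally on the past.
\end{definition}

Like NGD, an algorithm may evaluate $f$ at its queries and return the best one. It \emph{succeeds} if some query is $\eps$-optimal. Let $Q(d,\eta,\gamma)$ be the least number of queries with which a randomized algorithm succeeds with probability at least $2/3$, for every $f$, $x^*$ and $\eta$-noisy oracle.

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\eta\in[0,1)$, and let $\gamma\to0$.
\begin{enumerate}
\item If $\eta<\eta_d$, then $Q(d,\eta,\gamma)\le\exp\big(O(\log^{1-c}(1/\gamma))\big)=\gamma^{-o(1)}$ for some $c>0$.
\item If $\eta\ge\eta_d$, then $Q(d,\eta,\gamma)=\Omega\big(\gamma^{-\eta^2d/8}\big)$.
\end{enumerate}
The constant $c$ and the implied constants depend only on $d$ and $\eta$.
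\end{theorem}
The two parts are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. We first give some examples of the model.

\subsection{Examples}
\paragraph{Convex feasibility.} Let $f$ be $0$ on a convex set containing $\B(x^*,\gamma)$ and $1$ elsewhere, and let $\eps<1$. A separation oracle for the set that fails with probability at most $\eta$ is an $\eta$-noisy direction oracle.

\paragraph{Minibatch gradients.} Let $f=\E\psi$, where $\psi$ takes values in $[0,M]$, and let $\bar\psi$ be the average of $b$ independent samples. Suppose that at each fixed $x$, the function $\bar\psi$ is $(\eps,\kappa,x^*)$-SLQC with probability at least $1-\eta_0$. If $f(x)-f(x^*)>2\eps$, then by Hoeffding's inequality the event $\bar\psi(x)-\bar\psi(x^*)\le\eps$ has probability at most $\exp(-b\eps^2/(2M^2))$. So $\nabla\bar\psi$ is a noisy direction oracle for accuracy $2\eps$, with the same $\gamma$ and with $\eta=\eta_0+\exp(-b\eps^2/(2M^2))$.

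\paragraph{A query that cannot be amplified.} Let $z_0,\dots,z_d$ be the vertices of a regular simplex inscribed in the unit sphere, and let $\gamma\le1/d$. At the origin, the answer $z_j$ is valid for $x^*=z_i$ whenever $i\ne j$. Thus a uniformly random vertex is a legal answer for $\eta=1/(d+1)$, whichever vertex is the minimizer. Repeating this query reveals nothing. Theorem~\ref{thm:main} shows that well-chosen queries get around this obstacle up to $\eta_d$, and no further.

\section{Averaged Elimination Below the Threshold}\label{sec:upper}
Throughout this section $k=\lceil d/2\rceil+1$. Algorithm~\ref{alg} maintains a set of candidates. We say that an answer $g$ at $x$ \emph{votes against} $y$ if $\inner{g,y-x}\ge0$. A candidate is discarded when at least a $\rho$ fraction of a minibatch of answers votes against it.

\begin{algorithm}[h]
\caption{Averaged Elimination}\label{alg}
\begin{algorithmic}
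\STATE \textbf{Input}: number of rounds $T$, minibatch size $b$, quota $\rho$
\STATE $V_1=[-2,2]^d$
\FOR{$t=1,\dots,T$, as long as $\vol(V_t)>0$}
\STATE Draw $u_1,\dots,u_k$ independently and uniformly from $V_t$, and set $x_t=\frac1k\sum_{j}u_j$
\STATE Query $x_t$ a total of $b$ times, obtaining $g_1,\dots,g_b$
\STATE $V_{t+1}=\{y\in V_t:\ \text{fewer than $\rho b$ of $g_1,\dots,g_b$ vote against $y$}\}$
\ENDFOR
\STATE \textbf{Return:} the query $x_t$ with the least value of $f$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $m\ge2$ be an integer such that $\eta<\rho:=(1-1/m)/k$. There are $T$ and $b$ with
\[
bT\le\exp\big(C\log^{1-1/m}(1/\gamma)\big),\qquad C=C(d,m,\eta),
\]
for which Algorithm~\ref{alg} succeeds with probability at least $2/3$.
\end{theorem}
Every $\eta<\eta_d=1/k$ admits such an $m$, so this gives the first part of Theorem~\ref{thm:main}. The proof relies on the following geometric statement.

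\begin{theorem}\textbf{(Centerpoints of large subsets)}\label{thm:center}
Let $m\ge2$ and $L\ge1$. Let $V$ be a Borel subset of a convex body $W\subset\R^d$, with $\vol(V)\ge e^{-L}\vol(W)$. There are sets $A_{ij}\subseteq V$, for $i\in[m]$ and $j\in[k]$, with the following properties.
\begin{enumerate}
\item $\vol(A_{ij})\ge\exp(-C_0L^{1-1/m})\vol(V)$, where $C_0=C_0(d,m)$.
\item For all choices of $u_j\in A_{mj}$ and $a_{ij}\in A_{ij}$, every closed halfspace containing $\frac1k\sum_ju_j$ contains $a_{ij}$ for at least $m-1$ of the $mk$ pairs $(i,j)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take the equal mixture of the uniform distributions on the sets $A_{ij}$. Its density with respect to the uniform distribution on $V$ is at most $e^{o(L)}$, and every closed halfspace containing $\frac1k\sum_ju_j$ has mass at least $(1-1/m)\eta_d$. This is the sense in which Theorem~\ref{thm:center} is a centerpoint theorem.
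\end{remark}

\begin{remark}
The algorithm never computes the sets $A_{ij}$. Each $V_t$ is a union of cells in an arrangement of at most $bT+2d$ hyperplanes. For fixed $d$, the number of arithmetic operations is therefore polynomial in $bT$, and so is also $\gamma^{-o(1)}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $W=[-2,2]^d$, and set
\[
L=d\log\frac{2\sqrt d}{\gamma},\qquad
\beta=e^{-C_0L^{1-1/m}},\qquad
T=\Big\lceil\frac{L+2}{\beta^{k+1}}\Big\rceil,\qquad
b=\Big\lceil\frac{\log(6T)}{2(\rho-\eta)^2}\Big\rceil .
\]
Then $bT$ obeys the stated bound.

Call a round \emph{bad} if $x_t$ is not $\eps$-optimal and at least $\rho b$ of its answers are invalid. By the Hoeffding--Azuma inequality, some round is bad with probability at most $Te^{-2(\rho-\eta)^2b}\le1/6$.

Let $E_t$ be the event that no round before $t$ was bad or had an $\eps$-optimal query. A valid answer never votes against an interior point of $\B(x^*,\gamma)$. So on $E_t$ the set $V_t$ contains the interior of this ball. The ball contains a cube of side $2\gamma/\sqrt d$, and hence $\vol(V_t)\ge e^{-L}\vol(W)$.

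Condition on a history in $E_t$, and apply Theorem~\ref{thm:center} to $V_t$. With probability at least $\beta^k$, we have $u_j\in A_{mj}$ for all $j$. In that case some $A_{ij}$ is discarded entirely, whatever the answers are. Indeed, suppose every $A_{ij}$ contained a survivor $a_{ij}$. These points would receive fewer than $mk\rho b=(m-1)b$ votes in total, yet each answer votes against at least $m-1$ of them. (A zero answer votes against all of them.)

It follows that $Y_t=\mathbf 1_{E_t}\vol(V_t)/\vol(W)$ satisfies $\E Y_{t+1}\le(1-\beta^{k+1})\E Y_t$. Therefore
\[
\Pr(E_{T+1})\le e^L\,\E Y_{T+1}\le e^{L-T\beta^{k+1}}\le e^{-2}<1/6 .
\]
If the algorithm fails, then some round is bad or $E_{T+1}$ occurs. This has probability at most $1/3$.
\end{proof}

\subsection{Proof of the Centerpoint Theorem}
We use two lemmas. The first finds a large part of $V$ that is not concentrated near any hyperplane.

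\begin{lemma}\label{lem:spread}
Let $V,W,L$ be as in Theorem~\ref{thm:center}, and let $\theta\in(0,1/2]$. There is a convex body $K\subseteq W$ with $\vol(K\cap V)\ge\frac14e^{-2\theta L}\vol(V)$ such that, in suitable affine coordinates, $K\subseteq\B_d$ and the uniform distribution $\nu$ on $K\cap V$ satisfies
\begin{equation}\label{eq:slab}
\nu(H)\le2(d^{2d}s)^\theta\qquad\text{for every $s>0$ and every $s$-slab $H$.}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu$ and $\omega$ be the uniform distributions on $V$ and $W$, so that $\mu\le e^L\omega$. For convex bodies $K\subseteq W$ put $\Phi(K)=\mu(K)/\omega(K)^\theta$. Then $\Phi(W)=1$, and $\Phi\le e^{\theta L}$ because $\mu(K)\le\mu(K)^\theta$. Choose $K$ with $\Phi(K)\ge\frac12\sup\Phi$. Then
\[
\mu(K)\ge\tfrac12\,\omega(K)^\theta\ge\tfrac12\big(e^{-L}\mu(K)\big)^\theta .
\]
Since $1/(1-\theta)\le2$, this gives $\mu(K)\ge\frac14e^{-2\theta L}$. Moreover, every convex body $K'\subseteq K$ has $\Phi(K')\le2\Phi(K)$, which reads
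\[
\nu(K')\le2\big(\vol(K')/\vol(K)\big)^\theta .
\]
By John's theorem there are affine coordinates in which $\B(0,1/d)\subseteq K\subseteq\B_d$. In them, $\vol(K)\ge(2d^{-3/2})^d$ and $\vol(K\cap H)\le2^ds$. Take $K'=K\cap H$; if this set has empty interior, its mass is zero.
\end{proof}

The second lemma is where the value of $k$ enters. In $\R^{2k-2}$, two simplices with $k$ vertices each can be made to cross. The centroid of one of them is then interior to their joint convex hull, and stays there under small perturbations.

\begin{lemma}\label{lem:step}
Let $d=2k-2$ and $\theta\in(0,1/2]$, and let $\nu$ be a distribution on $\B_d$ satisfying~\eqref{eq:slab}. Let $S_1,\dots,S_k\subseteq\B_d$ be Borel sets of mass at least $\beta>0$. There are Borel sets $A_j,S'_j\subseteq S_j$ of mass at least $(\beta/2)^{C_1/\theta}$, where $C_1=C_1(d)\ge1$, with the following property. For all $a_j\in A_j$ and $u_j,v_j\in S'_j$, every closed halfspace containing $\frac1k\sum_ju_j$ contains one of $a_1,\dots,a_k,v_1,\dots,v_k$.
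\end{lemma}
\begin{proof}
Set
\[
s=d^{-2d}\Big(\frac{\beta}{2^{3k+3}}\Big)^{1/\theta},\qquad
\lambda=(s/2)^d,\qquad
r=\frac{\lambda^2}{4k\cdot d!},\qquad
N=\Big(\frac{3\sqrt d}{r}\Big)^d .
\]
A grid cuts each $S_j$ into at most $N$ pieces of diameter at most $r$. Call a piece \emph{heavy} if its mass is at least $\beta/(2N)$. The heavy pieces of $S_j$ have total mass at least $\beta/2$. The quantity $\beta/(2N)$ is $\beta s^{2d^2}$ times a positive constant depending on $d$, so it is at least $(\beta/2)^{C_1/\theta}$ for a suitable $C_1(d)$. We will take $A_j$ and $S'_j$ to be heavy pieces.

\emph{Points in general position.} For each $j$ choose three points $p_{j1},p_{j2},p_{j3}$ from the heavy pieces of $S_j$. Choose the $3k$ points one at a time, each at distance more than $s$ from the affine hull of every set of at most $d$ earlier points. This is possible because the forbidden region lies in at most $2^{3k}$ slabs, whose total mass is at most $\beta/4$ by~\eqref{eq:slab}. For any $d+1$ of the points, listed as $p_0,\dots,p_d$ in the order of selection, we have
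\begin{equation}\label{eq:det}
s^d\le|\det(p_1-p_0,\dots,p_d-p_0)|\le2^d ,
\end{equation}
since this quantity is the product of the distances from each $p_l$, $l\ge1$, to the affine hull of its predecessors.

\emph{Two crossing simplices.} Consider the arrays $c\in\R^{k\times3}$ whose rows sum to zero. They form a space of dimension $2k$. Let $\tilde c$ be obtained by subtracting from each row its median. Each row of $\tilde c$ has at most one positive and at most one negative entry, and $\tilde c\ne0$ when $c\ne0$. The map
\[
c\longmapsto\sum_{j,l}\tilde c_{jl}\,(p_{jl},1)\in\R^{2k-1}
\]
is odd and continuous. By the Borsuk--Ulam theorem it has a zero on the unit sphere of this space, which is $S^{2k-1}$.

This zero is a nontrivial affine dependence. By~\eqref{eq:det} it involves at least $d+2=2k$ points, so each row has exactly one positive and one negative entry. Call the corresponding points $a_j^0$ and $v_j^0$. Then
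\[
\sum_j\alpha_ja_j^0=\sum_j\alpha'_jv_j^0,\qquad\sum_j\alpha_j=\sum_j\alpha'_j,\qquad\alpha_j,\alpha'_j>0 .
\]
By Cramer's rule, these coefficients are proportional to determinants of the form~\eqref{eq:det}. Scaling the largest to $1$ puts all of them in $[\lambda,1]$. Hence
\[
\bar v:=\frac1k\sum_jv_j^0=\sum_j\frac{\alpha_j}{2k}\,a_j^0+\sum_j\frac{2-\alpha'_j}{2k}\,v_j^0
\]
is a convex combination of the $2k$ points in which every weight is at least $\lambda/(2k)$.

\emph{Stability.} Fix a unit vector $g$. Let $h_+$ and $h_-$ be the largest and smallest values of $\inner{g,p-\bar v}$ over these $2k$ points $p$. Expanding~\eqref{eq:det} in an orthonormal basis that contains $g$ gives $s^d\le d!\,2^{d-1}(h_+-h_-)$, and so $h_+-h_-\ge\lambda/d!$. The weighted average of the values is zero, so $0\le h_+-\frac{\lambda}{2k}(h_+-h_-)$. Together these give $h_+\ge2r$.

Let $A_j$ and $S'_j$ be the heavy pieces of $S_j$ containing $a_j^0$ and $v_j^0$. Passing from $a_j^0,v_j^0,\bar v$ to $a_j,v_j,\frac1k\sum_ju_j$ moves each point by at most $r$. So for every unit $g$, some point $p$ among the $a_j$ and $v_j$ satisfies $\inner{g,p-\frac1k\sum_ju_j}\ge0$. This is the required property.
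\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
First let $d$ be even, so that $d=2k-2$. The statement is invariant under affine changes of coordinates. Apply Lemma~\ref{lem:spread} with $\theta=\frac12L^{-1/m}$, and put $S_j^{(0)}=K\cap V$ for all $j$. For $i=1,\dots,m-1$, apply Lemma~\ref{lem:step} to the sets $S_j^{(i-1)}$, and call the resulting sets $A_{ij}$ and $S_j^{(i)}$. Finally put $A_{mj}=S_j^{(m-1)}$.

The mass bound $\beta$ starts at $1$, and each application multiplies $\log(2/\beta)$ by at most $2C_1/\theta$. So every $A_{ij}$ has $\nu$-mass at least $\exp(-(2C_1/\theta)^{m-1})$. Therefore
\[
\frac{\vol(A_{ij})}{\vol(V)}\ge\frac14\exp\Big(-\big(1+(4C_1)^{m-1}\big)L^{1-1/m}\Big),
\]
which is the first property.

For the second, view the points $a_{ij}$ as an array with $m$ rows, and let $i<i'$. The sets are nested, so $u_j$ and $a_{i'j}$ both lie in $S_j^{(i)}$. By the $i$-th application of Lemma~\ref{lem:step}, a closed halfspace containing $\frac1k\sum_ju_j$ contains a point of row $i$ or a point of row $i'$. This holds for every pair of rows, so the halfspace misses at most one row.

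If $d$ is odd, then $k$ is the same in dimensions $d$ and $d+1$. Apply the even case to $V\times[0,1]\subseteq W\times[0,1]$, and project the resulting Borel sets to $\R^d$. The projections are Lebesgue measurable, and their relative volumes are no smaller. The second property follows by lifting the chosen points and replacing a halfspace $H$ by $H\times\R$.
\end{proof}

\section{Lower Bounds At and Above the Threshold}\label{sec:lower}
We now construct an oracle whose answers carry no information about the minimizer, except on a rare event. Fix an integer $n\ge1$ with $d\ge2n-1$, and set
\begin{equation}\label{eq:delta}
q=\max\Big\{1,\Big\lfloor\frac d{2n}\Big\rfloor\Big\},\qquad
\Delta=(3n)^q\big(4d^{3/2}\gamma\big)^{q/(2n)} .
\end{equation}

\subsection{Main Results}
\begin{theorem}\label{thm:lower}
If $\eta\ge1/(n+1)$, then $Q(d,\eta,\gamma)\ge2/(3\Delta)$. This holds even for quasi-convex $\kappa$-Lipschitz objectives and for oracles whose answer distribution depends only on the current query.
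\end{theorem}

To deduce the second part of Theorem~\ref{thm:main}, take $n=\lceil1/\eta\rceil-1$. The condition $\eta\ge\eta_d$ gives $n\le\lceil d/2\rceil$, that is, $d\ge2n-1$. Since $q\ge d/(4n)$ and $n<1/\eta$, the exponent $q/(2n)$ is at least $\eta^2d/8$.

\begin{remark}
For $\eta\le1/2$, restarting the center-of-gravity method gives $Q=O(\gamma^{-6\eta d}\log(1/\gamma))$; see Appendix~\ref{app:easy}. So for constant $\eta$, the linear growth of the exponent with $d$ is tight.
\end{remark}

The next theorem places the lower bound inside stochastic SLQC optimization. The random function $\psi$ plays the role of a minibatch average.

\begin{theorem}\label{thm:smooth}
Let $1/(n+1)<\eta<1$. Consider an algorithm that, in each of $T<2/(3\Delta)$ steps, chooses a point and sees there the value and gradient of a fresh random function. There are a point $x^*\in\B_d$ and a distribution over smooth functions $\psi:\R^d\to[0,3\eps]$, all minimized at $x^*$, such that:
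\begin{enumerate}
\item At every fixed $x$, the function $\psi$ is $(\eps,\kappa,x^*)$-SLQC with probability at least $1-\eta$.
\item The algorithm queries an $\eps$-optimal point of $f=\E\psi$ with probability less than $2/3$.
\end{enumerate}
\end{theorem}

Both theorems come from the following lemma. Its proof, and that of Theorem~\ref{thm:smooth}, appear in Section~\ref{sec:remaining}.

\begin{lemma}\label{lem:blind}
There are fixed maps $g_0,\dots,g_n:\R^d\to\B(0,2\sqrt d)$ and a random point $x^*\in\B_d$ with the following property. For each fixed $x$, with probability at least $1-\Delta$,
\begin{equation}\label{eq:blind}
\inner{g_j(x),x-x^*}\ge2\gamma\|g_j(x)\|>0\qquad\text{for all but at most one }j\in\{0,\dots,n\}.
\end{equation}
\end{lemma}
We say that $x$ \emph{exposes} $x^*$ if~\eqref{eq:blind} fails. If $x$ does not expose $x^*$, then $\|x-x^*\|\ge2\gamma$ by the Cauchy--Schwarz inequality.

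\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $x^*$ as in Lemma~\ref{lem:blind}, and let $f(x)=\min\{\kappa\|x-x^*\|,2\eps\}$. If $x$ exposes $x^*$, the oracle returns $x-x^*$, which is valid unless $x$ is $\eps$-optimal. Otherwise it returns $g_j(x)$ for a fresh uniform $j\in\{0,\dots,n\}$. This is an $\eta$-noisy direction oracle.

Couple the algorithm's run with a dummy run that uses the same internal randomness and the same indices $j$. In the dummy run, every value is $2\eps$ and every direction is $g_j(x)$. The dummy queries are independent of $x^*$, so with probability at least $1-T\Delta$ none of the first $T$ exposes it. On this event the two runs coincide, and every query has value $2\eps$. Thus the success probability, averaged over $x^*$, is at most $T\Delta$.
\end{proof}
The same proof applies to convex feasibility, with $\B(x^*,\gamma)$ as the feasible set.

\subsection{Remaining Proofs}\label{sec:remaining}
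\subsubsection{Proof of Lemma~\ref{lem:blind}}
We hide $x^*$ on a product of moment curves, where queries correspond to linear functionals on polynomials. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative.

\begin{lemma}\label{lem:poly}
Let $\Lambda$ be a linear functional on real polynomials of degree at most $2n-1$, with $\Lambda(1)=1$. There are real polynomials $\pi$, of degree at most $n$, and $p_0,\dots,p_n$, of degree at most $2n-1$, such that:
\begin{enumerate}
\item $\|\pi^2\|_1\le1$, and $\|p_j\|_1\le1$ and $\Lambda(p_j)\le0$ for all $j$.
\item Every $t\in[-1,1]$ satisfies $p_j(t)\ge\pi(t)^2$ for all but at most one $j$.
\item For $t$ uniform on $[-1,1]$ and every $\sigma>0$, $\Pr(\pi(t)^2<\sigma)\le3n\,\sigma^{1/(2n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\zeta\in\mathbb C$ let $\ell_\zeta(t)=(t-\zeta)/(1+|\zeta|)$. Then $\|\ell_\zeta\|_1=1$, and $|\ell_\zeta|\le1$ on $[-1,1]$. Call a polynomial \emph{normalized} if it is a product of such factors. Every nonconstant real polynomial has a real multiple that is normalized.

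\emph{Case 1: $\Lambda(\pi^2)\le0$ for some nonzero $\pi$ of degree at most $n-1$.} Since $\Lambda(1)=1$, this $\pi$ is not constant. Normalize it and take $p_j=\pi^2$ for all $j$. The first two properties hold.

\emph{Case 2: there is no such polynomial.} Then the form $(P,P')\mapsto\Lambda(PP')$ is positive definite on polynomials of degree at most $n-1$. Solving a linear system with its Gram matrix gives a normalized $\pi$ of degree $n$ with
\begin{equation}\label{eq:orth}
\Lambda(\pi P)=0\qquad\text{whenever }\deg P\le n-1 .
\end{equation}

We claim that $\pi$ has $n$ distinct real roots. Let $P$ be the product of $t-\zeta$ over the distinct real roots $\zeta$ of odd multiplicity, and suppose $\deg P<n$. Then $\pi P$ is nonzero and nonnegative on $\R$, of even degree at most $2n-2$. So it is a sum of squares of polynomials of degree at most $n-1$. This gives $\Lambda(\pi P)>0$, contradicting~\eqref{eq:orth}.

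Let $\zeta_1<\dots<\zeta_n$ be the roots, and put
\[
w_0=\ell_{\zeta_1},\qquad w_j=\ell_{\zeta_j}\ell_{\zeta_{j+1}}\quad(1\le j<n),\qquad w_n=-\ell_{\zeta_n}.
\]
Define $p_j=\pi\cdot(\pi/w_j)$. Since $\pi/w_j$ is a polynomial of degree at most $n-1$, equation~\eqref{eq:orth} gives $\Lambda(p_j)=0$. Up to sign, $p_j$ and $\pi^2$ are normalized, so the first property holds.

The sets $\{w_j<0\}$ are the $n+1$ disjoint open intervals into which the roots cut the line. So each $t\in[-1,1]$ has $w_j(t)\in[0,1]$ for all but at most one $j$. For these $j$ we have, at $t$,
\[
p_j=w_j\,(\pi/w_j)^2\ge w_j^2\,(\pi/w_j)^2=\pi^2 .
\]
This is the second property.

It remains to check the third property in both cases. Put $\tau=\sigma^{1/(2n)}$. We may assume $\tau<1/3$, as the bound is trivial otherwise. If $\pi(t)^2<\sigma$, then one of the at most $n$ factors of $\pi$ satisfies $|\ell_\zeta(t)|<\tau$. This is impossible when $|\zeta|>2$. When $|\zeta|\le2$ it forces $|t-\zeta|<3\tau$, which has probability at most $3\tau$. A union bound finishes the proof.
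\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Let $D=\min\{d,2n\}$, and split the first $qD$ coordinates into $q$ blocks of length $D$. Draw $t_1,\dots,t_q$ independently and uniformly from $[-1,1]$. Block $i$ of $x^*$ is $(t_i,t_i^2,\dots,t_i^D)/\sqrt d$, and any remaining coordinates are zero. Then $x^*\in\B_d$.

A query $x$ defines functionals $\Lambda_i$ on polynomials of degree at most $D$, by $\Lambda_i(1)=1$ and $\Lambda_i(t^l)=\sqrt d\,x_{il}$. Here $x_{il}$ is coordinate $l$ of block $i$. Given polynomials $P_1,\dots,P_q$ of degree at most $D$, let $g$ be the vector whose block $i$ lists the nonconstant coefficients of $-P_i$, with zeros elsewhere. Then
\begin{equation}\label{eq:dict}
\inner{g,x-x^*}=\frac1{\sqrt d}\sum_i\big(P_i(t_i)-\Lambda_i(P_i)\big),\qquad
\|g\|^2\le\sum_i\|P_i\|_1^2 .
\end{equation}
Apply Lemma~\ref{lem:poly} to each $\Lambda_i$, restricted to degree $2n-1$, and call the resulting polynomials $\pi_i$ and $p_{i0},\dots,p_{in}$. The construction is semialgebraic, so they can be chosen measurably in $x$. We define $g_j(x)$ by specifying $P_1,\dots,P_q$ in three cases. Nothing in the definition depends on $x^*$.

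\emph{Case 1: $d=2n-1$.} Here $q=1$, and we take $P_1=p_{1j}$. Then $\|g_j(x)\|\le1$, and the inner product in~\eqref{eq:dict} is at least $\pi_1(t_1)^2/\sqrt d$ for all but at most one $j$. So~\eqref{eq:blind} holds unless $\pi_1(t_1)^2<2\gamma\sqrt d$. This event has probability at most $\Delta$.

In the other two cases $D=2n$, so $\Lambda_i(\pi_i^2)$ is defined. Put $s=4\gamma\sqrt d$.

\emph{Case 2: $\Lambda_i(\pi_i^2)\ge s$ for some $i$.} For the first such $i$ take $P_i=p_{ij}-\pi_i^2$, and let the other polynomials be zero. Then $\|g_j(x)\|\le2$, and for all but at most one $j$,
\[
P_i(t_i)-\Lambda_i(P_i)=\big(p_{ij}(t_i)-\pi_i(t_i)^2\big)-\Lambda_i(p_{ij})+\Lambda_i(\pi_i^2)\ge s .
\]
The inner product is then at least $4\gamma$, so~\eqref{eq:blind} holds for every value of $x^*$.

\emph{Case 3: $\Lambda_i(\pi_i^2)<s$ for all $i$.} Take $P_i=\pi_i^2$ for all $i$, regardless of $j$. Then $\|g_j(x)\|\le\sqrt q$. If $\pi_i(t_i)^2\ge2qs$ for some $i$, the inner product is at least $qs/\sqrt d=4q\gamma$, and~\eqref{eq:blind} holds. By independence, the probability that there is no such $i$ is at most $\big(3n(2qs)^{1/(2n)}\big)^q$. This is at most $\Delta$, because $2q\le d$.
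\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Draw $x^*$ as in Lemma~\ref{lem:blind}. Fix a smooth nondecreasing $h:[0,\infty)\to[0,1]$ that vanishes near $0$, satisfies $0<h(3/4)\le h(3/2)\le1/3$, and equals $1$ on $[7/4,\infty)$. Let $F(x)=2\eps\,h(\|x-x^*\|/\gamma)$.

Let $U$ be a cube of diameter $\gamma/2$ centered at the origin. Fix a smooth $\chi:\R^d\to[0,1]$, supported in the interior of $U$, that equals $1$ on an open set containing all but an $\eta-1/(n+1)$ fraction of $U$.

To draw $\psi$, tile space by translates of $U$ with a uniformly random shift, and independently draw a uniform $j\in\{0,\dots,n\}$. For a tile with center $c$, let
\[
G(c)=\begin{cases}
g_j(c)&\text{if $c$ does not expose $x^*$},\\
(c-x^*)/\|c-x^*\|&\text{if $c$ exposes $x^*$ and $\|c-x^*\|\ge\gamma$},\\
0&\text{otherwise}.
\end{cases}
\]
On this tile, where $\|x-c\|\le\gamma/4$, set
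\[
\psi(x)=F(x)+\xi\,\chi(x-c)\inner{G(c),x-c}.
\]
Choose the constant $\xi>0$, independently of $x^*$, so that the second term is at most $\min\{\eps/3,2\eps h(3/4)\}$ in absolute value. That term vanishes when $\|x-x^*\|<3\gamma/4$. So $\psi$ is smooth and $0=\psi(x^*)\le\psi\le3\eps$.

For the first property, fix $x$. If $\|x-x^*\|\le3\gamma/2$, then $\psi(x)\le\eps$ and we are done. Otherwise the center $c$ of its tile has $\|c-x^*\|>5\gamma/4$. With probability at least $1-\eta$, we have both $\chi=1$ near $x-c$ and
\[
\inner{G(c),c-x^*}\ge\tfrac54\gamma\|G(c)\|>0 .
\]
Then $G(c)$ is valid at $x$, and $\nabla\psi(x)=\nabla F(x)+\xi G(c)$. The vector $\nabla F(x)$ is a nonnegative multiple of $x-x^*$, so it is zero or valid. A sum of valid vectors is valid, and hence $\psi$ is SLQC at $x$.

For the second property, suppose the center $c$ of the tile containing a query $x$ does not expose $x^*$. Then $\|x-x^*\|\ge7\gamma/4$, so $F(x)=2\eps$ and $\nabla F(x)=0$. The observed value and gradient depend only on $x$, $c$ and $j$, and $f(x)\ge5\eps/3$. Couple with a dummy run that always answers in this way. The centers met in the dummy run are independent of $x^*$. As in the proof of Theorem~\ref{thm:lower}, the success probability averaged over $x^*$ is at most $T\Delta<2/3$, so some $x^*$ has the required property.
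\end{proof}

\section{Discussion}
We have shown that, in every dimension, noisy directions allow subpolynomial query complexity exactly when $\eta<1/(\lceil d/2\rceil+1)$. Both sides of the threshold come from the geometry of half-dimensional simplices. Below it, such simplices are forced to cross. At the threshold, the moment curve supplies enough hyperplanes with disjoint error sets to hide the minimizer.

Several quantitative questions remain. Our upper bound is asymptotic in $\gamma$, with constants that grow quickly with $d$ and as $\eta$ approaches $\eta_d$. We do not know whether polylogarithmically many queries suffice for $1/(d+1)\le\eta<\eta_d$. For $\eta_d\le\eta\le1/2$, the exponent lies between $\eta^2d/8$ and $6\eta d$, so its dependence on $\eta$ is open. Finally, the functions in Theorem~\ref{thm:smooth} are SLQC at each point with the stated probability, but need not be globally quasi-convex, and each is queried once. Global structure or repeated access to a sample could raise the threshold.

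\appendix
\section{Two Standard Upper Bounds}\label{app:easy}
These bounds use known arguments and are included only for comparison.

\paragraph{The range $\eta<1/(d+1)$.} Every distribution on $\R^d$ has a point such that each closed halfspace containing it has mass at least $1/(d+1)$ \citep{Rado}. Run Algorithm~\ref{alg} with $\eta<\rho<1/(d+1)$, but let $x_t$ be such a point for the uniform distribution on $V_t$. Every answer votes against at least a $1/(d+1)$ fraction of $V_t$, so each round discards at least a $1/(d+1)-\rho$ fraction. As in the proof of Theorem~\ref{thm:upper}, it suffices to take $T=O(\log(1/\gamma))$ rounds of $b=O(\log T)$ queries.

\paragraph{Restarts.} Start from $\B(0,2)$, and repeatedly cut the current body by the answer at its centroid. Each such cut removes at least a $1/e$ fraction of the volume \citep{Grunbaum}, and a valid cut preserves $\B(x^*,\gamma)$. So a run cannot begin with $N=\lceil3d\log(2/\gamma)\rceil$ valid answers. With probability at least $(1-\eta)^N$, each of its first $N$ queries is either $\eps$-optimal or answered validly, and then one of them is $\eps$-optimal. Hence $\lceil2(1-\eta)^{-N}\rceil$ runs succeed with probability at least $1-e^{-2}$. For $\eta\le1/2$ we have $(1-\eta)^{-N}\le e^{2\eta N}$, so for fixed $d$ the total number of queries is $O(\gamma^{-6\eta d}\log(1/\gamma))$.

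\end{document}
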